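# An $n^{d-O(1)}$ Lower Bound for Testing and Reconstructing Lipschitz Maps from $[n]^d$ to the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $d$, the Lipschitz property of real-valued functions on the hypergrid $[n]^d$ can be tested with $O(\log n)$ queries and locally reconstructed with $O(\log^d n)$ lookups. On the line, $O(\log n)$ queries suffice for every normed range.

We show that these bounds collapse when the range is the Euclidean plane. For every fixed $d\ge 8$, testing whether $f:[n]^d\to(\mathbb R^2,\ell_2)$ is Lipschitz requires $\Omega(n^{d-6})$ queries. This holds for adaptive testers with two-sided error, at a proximity parameter that does not depend on $n$. It extends to all smooth, strictly convex norms of finite dimension at least 2. For the range $(\mathbb R^k,\ell_1)$, where $k$ is a sufficiently large multiple of $d$, we prove a bound of $\Omega(n^{d-4})$ for $d\ge6$.

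Both bounds also apply to local filters, for which $O(n^{d-1})$ lookups always suffice when $d\ge2$. On $[n]^2$, the lookup complexity of filters into the Euclidean plane is $\Theta(n)$.

## 1 Introduction

Let $X$ be a normed space and let $[n]=\{1,\dots,n\}$. A function $f:[n]^d\to X$ is *Lipschitz* if $\|f(x)-f(y)\|\le\|x-y\|_1$ for all $x,y$. Equivalently, the image of every hypergrid edge has length at most 1.

Jha and Raskhodnikova [10] introduced two sublinear problems for this property. A *tester* decides whether $f$ is Lipschitz or must be changed on an $\epsilon$ fraction of its domain to become Lipschitz. A *local filter* provides access to a Lipschitz function that coincides with $f$ if $f$ was already Lipschitz.

Two of their results are general in different directions. Their tester for the line makes $O((\log n)/\epsilon)$ queries for every discretely metrically convex range, including $(\mathbb R^k,\ell_p)$ for all $k$ and $p$. Their filter works in every dimension $d$ with $O((\log n+1)^d)$ lookups, but it requires real values. We ask whether one can allow vector values and a multidimensional domain at the same time.

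For $\ell_\infty$ ranges one can, by treating each coordinate separately. For the Euclidean plane, we show that the cost jumps to within a factor $O(n^6)$ of reading the entire function.

**Previous work on testing and reconstruction.** Awasthi, Jha, Molinaro and Raskhodnikova [2] extended Lipschitz testing of scalar functions to hypergrids. Chakrabarty and Seshadhri [8] gave an $O((d\log n)/\epsilon)$-query tester for real values. For constant $\epsilon$, this is optimal for nonadaptive testers [7] and for adaptive ones [9].

For real-valued filters, [10] proves a nonadaptive lower bound of $\Omega(\log^{d-1}n)$ for fixed $d$. Adaptive lower bounds exponential in $d$ appear in [3, 12]. To our knowledge, no lower bound beyond polylogarithmic in $n$ was known for either problem when $d$ is fixed and the range is a normed space.

Ben-Eliezer [4] showed that, for fixed $d\ge2$ and $\epsilon$, every property defined by forbidden patterns of constant size over a finite alphabet can be tested with $O(n^{d-1})$ queries. His lower bounds concern nonadaptive testers and a specially constructed property. Our results show that the Lipschitz property comes within an additive constant of his exponent, even for adaptive testers.

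### 1.1 Our Results and Techniques

Throughout, $d$ is fixed and $n$ grows. Constants in bounds stated in terms of $n$ may depend on $d$.

**Testing on the hypergrid.** Our main result, proved in Section 3, applies in particular to $(\mathbb R^k,\ell_p)$ for all $k\ge2$ and $1<p<\infty$.

**Theorem 1.1 (Smooth, strictly convex ranges).** *For every $d\ge8$ there is $\epsilon>0$ such that the following holds. Let $X$ be a smooth, strictly convex normed space of finite dimension at least 2. Every (adaptive, two-sided error) $\epsilon$-tester for the Lipschitz property of functions $f:[n]^d\to X$ makes $\Omega(n^{d-6})$ queries.*

The two remaining $\ell_p$ planes are easy, because $(\mathbb R^2,\ell_1)$ is isometric to $(\mathbb R^2,\ell_\infty)$. With more coordinates, $\ell_1$ becomes hard as well.

**Theorem 1.2 ($\ell_1$ ranges).** *There is an absolute constant $C$ such that for every $d\ge6$ there is $\epsilon>0$ with the following property. If $k\ge Cd$, every (adaptive, two-sided error) $\epsilon$-tester for the Lipschitz property of functions $f:[n]^d\to(\mathbb R^k,\ell_1)$ makes $\Omega(n^{d-4})$ queries.*

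Both proofs pass through *array systems*. An array system is a fixed list of linear inequalities, imposed at every grid point on arrays that each ignore some coordinates. We construct one that encodes set disjointness. The main difficulty is that the inequalities are the same at every point. The input must therefore supply the wiring of the encoding, and we must prevent a small modification from disconnecting it.

We then simulate array systems by Lipschitz functions. We start from a map in which many edges have length exactly 1 and perturb it slightly. To first order, each such edge imposes a linear inequality on the perturbation. With four extra domain coordinates, a two-dimensional range can express every array system in this way.

Several ingredients come from earlier work:

- Reductions from communication complexity to testing are due to Blais, Brody and Matulef [6] and are also used in [10].
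- Expander codes [17] were used to make locally defined properties hard to test by Ben-Sasson, Harsha and Raskhodnikova [5].
- We relax parity checks to polytopes, as in linear programming decoding [11].
- The first-order analysis of taut edges is standard for tensegrity frameworks [16].

**Testing in low dimension.** A simpler construction, given in Section 3.4, yields a polynomial bound from dimension 3 onward.

**Theorem 1.3.** *There is $\epsilon>0$ such that for all $d\ge3$, every (adaptive, two-sided error) $\epsilon$-tester for the Lipschitz property of functions $f:[n]^d\to(\mathbb R^3,\ell_2)$ makes $\Omega(\sqrt n)$ queries.*

**Reconstruction.** The following theorem is proved in Section 4.

**Theorem 1.4 (Local filters).**

1. *The bounds of Theorems 1.1–1.3 hold for the lookup complexity of adaptive local Lipschitz filters, with the same domains and ranges.*
2. *For $d\ge2$ and every range, there is a deterministic nonadaptive local Lipschitz filter with $O(n^{d-1})$ lookups. No bound on its running time is claimed.*
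3. *Every local Lipschitz filter for $f:[n]^2\to(\mathbb R^2,\ell_2)$ makes $\Omega(n)$ lookups. Thus part 2 is tight for $d=2$.*

### 1.2 Consequences for Applications

**Program Analysis.** Lipschitz testers were proposed in [10] as black-box checks of robustness. By Theorem 1.1, such a check can require $n^{d-O(1)}$ executions for a program that returns a single point in the plane. Our bounds concern the exact Lipschitz property. The hard functions violate it by tiny margins that depend on $n$, so we do not rule out fast testers that allow slack in the Lipschitz constant.

**Data Privacy.** The filter mechanism of [10, Theorem 5.2] is stated for vector outputs, where Laplace noise is calibrated to the $\ell_1$ norm. It is instantiated there only for scalar outputs. Filtering $k$ coordinates separately guarantees only a $k$-Lipschitz function, which multiplies the noise by $k$.

Theorem 1.4 shows that an exact filter cannot remove this loss cheaply. For histograms with $d\ge6$ types, multiplicities below $n$ and $k\ge Cd$ outputs, it must evaluate the client's function $\Omega(n^{d-4})$ times. The bound does not apply to mechanisms that avoid filters, such as those in [1, 13].

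## 2 Preliminaries

**Property Testing.** A function is *$\epsilon$-far* from Lipschitz if every Lipschitz function with the same domain and range differs from it on at least an $\epsilon$ fraction of the points. An *$\epsilon$-tester* accepts Lipschitz functions and rejects $\epsilon$-far ones, each with probability at least $2/3$. Queries return exact values.

We use the following result [14, 15]. Two players holding subsets of an $N$-element universe must exchange $\Omega(N)$ bits to decide with probability $2/3$ whether their sets are disjoint, even with shared randomness.

**Local Property Reconstruction.** A *local Lipschitz filter* receives a random seed $\rho$ and a point $x$. It looks up values of $f$ and returns a value $\tilde f(x)$ determined by $f,\rho,x$. The function $\tilde f$ must be Lipschitz for all $f$ and $\rho$. If $f$ is Lipschitz, then $\tilde f=f$ must hold with probability at least $2/3$.

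**Facts about norms.** A norm is *strictly convex* if its unit sphere contains no segment. It is *smooth* if it is differentiable away from 0. Call $f$ *taut* on an axis-parallel line if all its increments along the line equal the same unit vector.

**Fact 2.1.** *Let the range be strictly convex, and let $f$ be taut on a line. A Lipschitz function that agrees with $f$ at two points of the line agrees with $f$ between them.*

This holds because equality in the triangle inequality forces the intermediate values onto the segment.

Now let $X$ be finite-dimensional, smooth and strictly convex. For a nonzero linear functional $\lambda$, let $u_\lambda$ be the unit vector with $\lambda(u_\lambda)=-\|\lambda\|$. Then $u_{-\lambda}=-u_\lambda$. The derivative of the norm at $u_\lambda$ is $-\lambda/\|\lambda\|$, so

$$\|u_\lambda+z\|\ge 1-\frac{\lambda(z)}{\|\lambda\|}\quad\text{for all }z,\qquad \|u_\lambda+z\|=1-\frac{\lambda(z)}{\|\lambda\|}+o(\|z\|)\quad\text{as }z\to0. \tag{1}$$

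**Grids.** Write $|x|=\sum_i x_i$. Given $m$ with $3m\le n$, call $x\in[n]^D$ *central* if all its coordinates lie in $\{m+1,\dots,2m\}$. Define $c:[n]^D\to[m]^D$ by $c(x)_i=\min\{m,\max\{1,x_i-m\}\}$. This map is monotone and identifies the central points with $[m]^D$.

We build functions on $[n]^D\times Q$, where $Q$ is a box of constant size. Each set $[n]^D\times\{q\}$ is called a *layer*.

**Fact 2.2 (Folding).** *Let $Q=[b_1]\times\dots\times[b_e]$, with all $b_i\le n$. There is a map $\psi:[n]^{D+e}\to[n]^D\times Q$ such that $f\circ\psi$ is Lipschitz if $f$ is, and $f\circ\psi$ is $2^{-e}\epsilon$-far from Lipschitz if $f$ is $\epsilon$-far.*

*Proof.* In the $i$th extra coordinate, let $\psi$ run through $1,\dots,b_i,b_i,\dots,1,1,\dots$. This map does not increase distances. Its complete blocks are disjoint isometric copies of $[n]^D\times Q$, and they cover at least a $2^{-e}$ fraction of the grid. □

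## 3 Lower Bounds for Property Testers

We first state three lemmas and derive Theorems 1.1 and 1.2 from them. The lemmas are proved in Sections 3.1–3.3.

**Definition 3.1 (Array system).** An *array system* of dimension $D$ consists of a finite set $\mathcal A$, sets $S_a\subseteq[D]$ for $a\in\mathcal A$, and finitely many homogeneous rational linear inequalities in variables $(w_a)_{a\in\mathcal A}$.

An *input* of side $m$ is a function $w:[m]^D\to\mathbb R^{\mathcal A}$ such that $w_a(x)$ depends only on $(x_i)_{i\in S_a}$. Thus $w_a$ is an array with $m^{|S_a|}$ entries. The input is *feasible* if $w(x)$ satisfies the inequalities for every $x$. It is *$\epsilon$-far* if it differs from every feasible input on at least $\epsilon m^D$ points.

The system is *normal* if each inequality has the form $\sum_i s_iw_{a_i}\le0$, with at most three terms, distinct $a_i$, and $s_i\in\{\pm1\}$.

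**Lemma 3.1 (Hard system).** *For every $D\ge4$ there are $\epsilon_0\in(0,1]$ and a normal system of dimension $D$ with $O(D)$ arrays such that the following holds for all sufficiently large even $m$. To every pair $A,B$ of subsets of a universe of size $(m/2)^{D-2}$ one can assign an input $w^{A,B}$ of side $m$ so that:*

1. *$w^{A,B}$ is feasible if $A\cap B=\emptyset$, and is $\epsilon_0$-far otherwise;*
2. *for every $x$, players holding $A$ and $B$ can both learn $w^{A,B}(x)$ by exchanging $O(D)$ bits.*

**Definition 3.2 (Simulation).** A range $X$ *simulates* a system on a box $Q$ if the following holds for all $n\ge3m$, all $\epsilon\in(0,1]$, and every finite family of inputs of side $m$. Each input $w$ in the family can be assigned a function $f^w:[n]^D\times Q\to X$ so that:

1. $f^w(x,q)$ is determined by $x$, $q$ and $w(c(x))$;
2. if $w$ is feasible, then $f^w$ is Lipschitz;
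3. if $w$ is $\epsilon$-far, then every Lipschitz function differs from $f^w$ on at least $\epsilon m^D/(2D)$ points.

**Lemma 3.2 (Main).** *For every normal system there is a 4-dimensional box on which it is simulated by every smooth, strictly convex normed space of finite dimension at least 2.*

**Lemma 3.3.** *For every normal system there is a 2-dimensional box on which it is simulated by $(\mathbb R^k,\ell_1)$, where $k=2|\mathcal A|+D+2$.*

*Proof of Theorems 1.1 and 1.2.* Take $D=d-4$ for the first theorem and $D=d-2$ for the second. Let $m=2\lfloor n/6\rfloor$. Simulate the family $\{w^{A,B}\}$ of Lemma 3.1 using Lemma 3.2 or Lemma 3.3, and apply Fact 2.2.

The resulting function on $[n]^d$ is Lipschitz if $A\cap B=\emptyset$. Otherwise it is $\epsilon$-far from Lipschitz, where $\epsilon>0$ depends only on $d$ because $Q$ does.

Two players can run a tester on this function with shared randomness, spending $O(D)$ bits per query. The disjointness bound then implies that the tester makes $\Omega(n^{D-2})$ queries.

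For larger $k$ in Theorem 1.2, append zero coordinates. Projecting them away preserves the Lipschitz property, so far functions remain far. □

### 3.1 A hard array system

We use a standard expander code and include the short existence proof. Given maps $\pi_1,\dots,\pi_{10}:[m/2]\to[m]$, call each $y\in[m/2]$ a *check*. A check $y$ *isolates* a set $Z\subseteq[m]$ if $\pi_t(y)\in Z$ for exactly one $t$.

**Claim 3.4.** *Let $\gamma=10^{-4}$. For every even $m$ there are injective maps $\pi_1,\dots,\pi_{10}$ such that every $Z$ with $|Z|\le\gamma m$ is isolated by at least $|Z|$ checks.*

*Proof.* Take five independent uniform permutations $\sigma_i$ of $[m]$. Set $\pi_{2i-1}(y)=\sigma_i(2y-1)$ and $\pi_{2i}(y)=\sigma_i(2y)$. For $1\le z\le\gamma m$, the probability that some set of size $z$ meets at most $3z$ checks is at most
$$\binom mz\binom{m/2}{3z}\Big(\frac{6z}m\Big)^{5z}\le\Big(\frac{36e^4z}{m}\Big)^z\le4^{-z}.$$
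These probabilities sum to less than 1, so some choice avoids all these events. A set of size $z$ has $5z$ incidences with checks. If it meets more than $3z$ checks, at least $z$ of them isolate it. □

*Proof of Lemma 3.1.* A *codeword* is a vector in $\{0,1\}^m$ whose entries at $\pi_1(y),\dots,\pi_{10}(y)$ have even sum for every check $y$. The code has dimension at least $m/2$. Hence there are a set $I\subseteq[m]$ of size $m/2$ and an $\mathbb F_2$-linear map that extends every vector on $I$ to a codeword. Applying this map along each axis extends any binary array on $I^{D-1}$ to an array on $[m]^{D-1}$ whose axis-parallel lines are all codewords.

Identify $I$ with $\mathbb Z_{m/2}$ and the universe with $I^{D-2}$. Let $W$ be the extension of the array
$$\mathbf 1\big[(x_2-x_1,\dots,x_{D-1}-x_1)\in A\big],$$
where differences are taken in $\mathbb Z_{m/2}$. Define $W'$ from $B$ in the same way.

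**The system.** Write a point of $[m]^D$ as $(x_1,\dots,x_{D-1},y)$, and extend each $\pi_t$ periodically to $y\in[m]$. Besides $W$ and $W'$, the input contains the following arrays, for $j\in[D-1]$ and $t\in[10]$.

- The constant 1, which has a single entry. It supplies the constant terms in the inequalities below.
- $E_j(x_j)=\mathbf 1[x_j\notin I]$.
- $V_{j,t}$, obtained from $W$ by substituting $\pi_t(y)$ for $x_j$, and $V'_{j,t}$, obtained likewise from $W'$. Their index set is $[D]\setminus\{j\}$.
- $P_{j,t}(x_j,y)=\mathbf 1[x_j\ne\pi_t(y)]$.
- Five arrays with two indices each. Let $z,z'$ be two fixed coordinates among $x_1,\dots,x_{D-1}$ other than $x_j$, and write $\pi=\pi_t(y)$. The arrays are
$$x_j^2-2x_jz,\quad x_j^2-2x_jz',\quad \pi^2-2\pi z,\quad \pi^2-2\pi z',\quad (z+z')^2.$$

Let $N_{j,t}$ denote the sum of the last five arrays. On our input,
$$N_{j,t}=(x_j-\pi)^2+(x_j+\pi-z-z')^2.$$
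The products $x_j\pi$ cancel, so none of the five arrays is indexed by $(x_j,y)$. This is what will protect the sparse set of zeros of $P_{j,t}$.

The inequalities are the following, for all $j$ and $t$:

(a) $P_{j,t}\le N_{j,t}$;

(b) $|W-V_{j,t}|\le P_{j,t}$ and $|W'-V'_{j,t}|\le P_{j,t}$;

(c) $(V_{j,t})_{t\in[10]}$ and $(V'_{j,t})_{t\in[10]}$ lie in the convex hull of the even-weight vectors in $\{0,1\}^{10}$;

(d) $W+W'\le1+\sum_jE_j$.

Our input always satisfies (a)–(c), and it satisfies (d) when $A\cap B=\emptyset$. At each point, only $O(D)$ values depend on $A$ or $B$, and each is a bit known to one player. This proves part 2 and the first half of part 1.

**Intersecting sets give far inputs.** Put $\mu=\gamma/(200D)$ and $\epsilon_0=\min\{\mu^2,\gamma^{D-1}\}$, and assume $m\ge1/\mu$. Suppose that $A\cap B\neq\emptyset$ and that a feasible input, marked with tildes, differs from ours on fewer than $\epsilon_0m^D$ points. Then less than an $\epsilon_0$ fraction of each array has changed. In particular, the constant is unchanged.

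*Step 1: most checks survive.* Call a check $y\in[m/2]$ *$j$-bad* if $\tilde P_{j,t}(\pi_t(y),y)>0$ for some $t$. Fix $j,t$, and consider a check with $\tilde P_{j,t}(\pi_t(y),y)>0$ and $\mu m\le\pi_t(y)\le(1-\mu)m$.

There are at least $\mu m$ quadruples $(x_j,y,z,z')$ with $x_j=\pi_t(y)$ and $z+z'=2x_j$. At each of them $N_{j,t}=0$, so (a) implies that one of the five entries has changed. Since $\pi_t$ is injective, the position of that entry determines the quadruple.

There are therefore at most $5\epsilon_0m^2/(\mu m)\le5\mu m$ such checks. At most $2\mu m+1$ checks have $\pi_t(y)$ outside the stated interval. Summing over $t$, the number of $j$-bad checks is at most $80\mu m\le\gamma m/(2D)$.

*Step 2: small changes along a line are confined to a fixed set.* Call $Z\subseteq[m]$ *$j$-stuck* if every check that isolates it is $j$-bad. By Claim 3.4, a $j$-stuck set of size at most $\gamma m$ has size at most $\gamma m/(2D)$. The union of two such sets is $j$-stuck and has size at most $\gamma m$, so the same bound applies to it. By induction, the union $K_j$ of all $j$-stuck sets of size at most $\gamma m$ satisfies $|K_j|\le\gamma m/(2D)$.

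On any line in direction $j$, the set of positions where $\tilde W\neq W$ is $j$-stuck. To see this, let $y$ be a check that is not $j$-bad. By (b) and (c), the ten values of $\tilde W$ at positions $\pi_t(y)$ form a convex combination of even-weight vectors. If nine of them equal the corresponding bits of $W$, then every vector in the combination has those nine bits. Parity determines the tenth bit, so it also agrees with $W$.

*Step 3: one change forces many.* Suppose $\tilde W(x)\ne W(x)$ at a point with $x_j\notin K_j$ for all $j$. By Step 2, the line through $x$ in direction 1 has more than $\gamma m$ changed entries. Each of these still has its second coordinate outside $K_2$, so its line in direction 2 has more than $\gamma m$ changed entries.

Continuing through all directions gives more than $(\gamma m)^{D-1}$ changed entries, which is impossible. Hence $\tilde W(x)=W(x)$ at all such points, and likewise for $W'$.

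*Step 4: an intersection survives.* An element of $A\cap B$ gives $m/2$ points of $I^{D-1}$ where $W=W'=1$. No two of them agree in any coordinate. Discard those with $x_j\in K_j$ or $\tilde E_j(x_j)\ne0$ for some $j$. This removes at most $(D-1)(\gamma m/(2D)+\epsilon_0m)<m/2$ points. Any remaining point violates (d), a contradiction.

**Normal form.** Clear denominators and write each inequality as $\sum_{i=1}^rs_iw_{a_i}\le0$, with $s_i=\pm1$ and repetitions allowed. Introduce arrays $p_1,\dots,p_r$ with index set $[D]$. Replace the inequality by
$$s_1w_{a_1}\le p_1,\qquad p_{i-1}+s_iw_{a_i}\le p_i\quad(1<i\le r),\qquad p_r\le0.$$
In our inputs, set $p_i$ to the $i$th partial sum. Feasibility, farness and part 2 are preserved. The inequalities (a)–(d) have total length $O(D)$, so the final system has $O(D)$ arrays. □

### 3.2 Simulation by smooth, strictly convex ranges

We first rewrite a system using only two real numbers at each point. These will become the two coordinates of a perturbation.

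#### 3.2.1 Panels

**Definition 3.3 (Panel).** A *panel* has columns $\alpha\in[M]$ and rows $\beta\in[M']$. It specifies a set $S(\alpha)\subseteq[D]$ for each column and a number $\kappa_\alpha\in\{0,\pm\frac13\}$ for each $\alpha<M$. Each row has two *pins* $(\alpha,t)$ and $(\alpha',t')$, where $\alpha<\alpha'$ and $t,t'\in\{\pm1\}$.

A *labeling* is a pair of real functions $G,H$ on $[m]^D\times[M]\times[M']$. It is *valid* if:

(P1) $H$ is nondecreasing in $\beta$;

(P2) $(G+\kappa_\alpha H)(x,\alpha,\beta)\le(G+\kappa_\alpha H)(x,\alpha+1,\beta)$;

(P3) $G(x,\alpha,\beta)=tH(x,\alpha,\beta)$ for each pin $(\alpha,t)$ of row $\beta$;

(P4) $H(x,\alpha,\beta)$ is nondecreasing in $x_i$ for all $i\notin S(\alpha)$.

**Claim 3.5.** *For every normal system there are a panel and a map $w\mapsto(G^w,H^w)$ from inputs to labelings, with the labels at $x$ determined by $w(x)$, such that the following holds. If $w$ is feasible, its labeling is valid. If $w$ is $\epsilon$-far, its labeling differs from every valid labeling on at least $\epsilon m^D$ points.*

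*Proof.* Fix $x$ and a row with pins $(\alpha,t),(\alpha',t')$. Summing (P2) and applying (P3) gives the *row inequality*
$$tH(\alpha)+\sum_{i=\alpha}^{\alpha'-1}\kappa_i\big(H(i)-H(i+1)\big)\le t'H(\alpha'). \tag{2}$$

**The panel.** Columns come in pairs $Y,\bar Y$. From left to right, place $a,\bar a$ for each $a\in\mathcal A$, followed by $Z_0,\bar Z_0$. Then, for the $j$th inequality of the system, place the block
$$T_j,\ U_j,\ \bar U_j,\ \bar T_j,\ Z_j,\ \bar Z_j.$$
Set $\kappa=-\frac13$ between $\bar Z_{j-1}$ and $T_j$, set $\kappa=\frac13$ between $\bar T_j$ and $Z_j$, and set $\kappa=0$ elsewhere. In particular, $\kappa$ vanishes between the two members of every pair. Let $S(a)=S(\bar a)=S_a$, and let $S(\alpha)=[D]$ for all other columns.

The rows form three consecutive groups.

- *First rows.* For each pair, there is a row with pins $(Y,-1),(\bar Y,1)$.
- *Middle rows.* For each $j\ge0$ and $t=\pm1$, there is a row with pins $(Z_j,t),(\bar Z_j,t)$. For the $j$th inequality $s_1w_{a_1}+s_2w_{a_2}+s_3w_{a_3}\le0$, there are three rows, with pins
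$$(a_1,s_1),(U_j,1);\qquad(a_2,s_2),(U_j,-1);\qquad(a_3,s_3),(T_j,1).$$
A missing term is treated as zero and uses column $Z_0$.
- *Last rows.* For each pair, there is a row with pins $(Y,1),(\bar Y,-1)$.

**From valid labelings to feasible inputs.** Consider a valid labeling. The sum $H(Y)+H(\bar Y)$ is nondecreasing in $\beta$. By (2), it is nonnegative in one of the first rows and nonpositive in one of the last. It is therefore zero on all middle rows. By (P1), both summands are constant there.

The middle rows also give $H(Z_j)=H(\bar Z_j)$, so both values are zero. Thus a complete block contributes $(H(T_j)+H(\bar T_j))/3=0$ to the sum in (2). Writing $\theta=H(T_j)$, the three rows of the $j$th inequality say
$$s_1H(a_1)+\tfrac\theta3\le H(U_j),\qquad s_2H(a_2)+\tfrac\theta3\le-H(U_j),\qquad s_3H(a_3)+\tfrac\theta3\le\theta. \tag{3}$$
Their sum is $\sum_is_iH(a_i)\le0$.

By (P4), both $H(a)$ and $H(\bar a)=-H(a)$ are nondecreasing in $x_i$ for $i\notin S_a$. Hence they do not depend on these coordinates. The values $H(x,a,\beta)$ on any middle row $\beta$ therefore form a feasible input.

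**From inputs to labelings.** On every row, put
$$H^w(a)=w_a,\qquad H^w(Z_j)=0,\qquad H^w(T_j)=\tfrac32s_3w_{a_3},\qquad H^w(U_j)=s_1w_{a_1}+\tfrac12s_3w_{a_3},$$
and $H^w(\bar Y)=-H^w(Y)$. This satisfies (P1) and (P4). If $w$ is feasible, then (3) holds, and so do all the other row inequalities.

Consider a row with pins at $\alpha<\alpha'$. Define $G^w$ at the pins by (P3). Extend it from $\alpha$ to all columns before $\alpha'$ by requiring equality in (P2). Extend it from $\alpha'$ to all later columns in the same way. The only remaining condition is (P2) between $\alpha'-1$ and $\alpha'$, and this is exactly (2). So feasible inputs receive valid labelings.

Finally, a valid labeling that differs from $(G^w,H^w)$ on fewer than $\epsilon m^D$ points yields a feasible input that differs from $w$ on fewer than $\epsilon m^D$ points. □

#### 3.2.2 From panels to Lipschitz functions

*Proof of Lemma 3.2.* Take the panel of Claim 3.5 and let $Q=[M]\times[M']\times\{-1,0,1\}^2$. Write $q=(\alpha,\beta,s)$, where $s=(s_1,s_{-1})$. A layer is a *main*, *anchor* or *corner* layer according to whether $s$ has zero, one or two nonzero entries. The main layers will carry the labeling, and the anchor layers will enforce (P3).

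Fix $n,m,\epsilon$ and the finite family of inputs. All asymptotic notation in this proof refers to a parameter $\delta\to0^+$. It is uniform over the finitely many points and inputs.

**The construction.** Choose linearly independent functionals $g,h$ on $X$. Choose vectors $e_g,e_h$ with $g(e_g)=h(e_h)=1$ and $g(e_h)=h(e_g)=0$. Let $\nu_t=g-th$ for $t=\pm1$, and define
$$F(\alpha,\beta,s)=\sum_{i<\alpha}u_{g+\kappa_ih}+\beta u_h+\frac{s_1u_{\nu_1}+s_{-1}u_{\nu_{-1}}}{\max\{1,|s_1|+|s_{-1}|\}}.$$

Consider the map $|x|u_h+F(q)$. Smoothness implies $u_{\nu_1}\ne\pm u_{\nu_{-1}}$. By strict convexity, the edges between anchor and corner layers have length less than 1. They remain shorter than 1 under the $O(\delta)$ changes made below, so we ignore them from now on.

Every other edge, suitably oriented, has increment $u_\lambda$, where:

- $\lambda=h$ for a step that increases some $x_i$ or $\beta$;
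- $\lambda=g+\kappa_\alpha h$ for a step from $\alpha$ to $\alpha+1$;
- $\lambda=\sigma\nu_t$ for a step from a main layer to the anchor layer with $s_t=\sigma$.

Let $\Lambda$ be twice the largest absolute value of a label in the family. Define $L(x,\alpha)\in\operatorname{span}(e_g,e_h)$ by
$$h(L(x,\alpha))=\Lambda\sum_{i\in S(\alpha)}x_i,\qquad g(L(x,1))=0,\qquad(g+\kappa_\alpha h)\big(L(x,\alpha+1)-L(x,\alpha)\big)=0.$$
It is linear in $x$. Put
$$\varphi(x,\alpha,\beta)=G^w(c(x),\alpha,\beta)\,e_g+H^w(c(x),\alpha,\beta)\,e_h.$$

Define a perturbation $\Phi$ as follows. On main layers, $\Phi=L+\varphi$. On corner layers, $\Phi=0$. On the anchor layer with $s_t=\sigma$,
$$\Phi=\big(\nu_t(L(x,\alpha))+\sigma\Lambda\chi\big)e_g+\Lambda'\alpha\,(e_g+te_h).$$
Here $\chi=0$ if $(\alpha,t)$ is a pin of row $\beta$, and $\chi=1$ otherwise. The constant $\Lambda'$ is chosen below, independently of $w$ and $\delta$. Set
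$$f_0^w(x,q)=|x|u_h+F(q)+\delta\Phi(x,q).$$

**Feasible inputs are Lipschitz to first order.** Let $w$ be feasible, and write $\Delta\Phi$ for the increment of $\Phi$ along an edge. We verify that $\lambda(\Delta\Phi)\ge0$ on every edge.

- *Both endpoints in main layers.* For $\beta$-steps this is (P1). For $\alpha$-steps it follows from (P2) and the definition of $L$. For $x_i$-steps with $i\notin S(\alpha)$, it is (P4). If $i\in S(\alpha)$, then $L$ contributes $\Lambda$ and $\varphi$ contributes at least $-\Lambda$.
- *From a main layer to an anchor layer.* Since $\nu_t(e_g+te_h)=0$, we have $\lambda(\Delta\Phi)=\Lambda\chi-\sigma\nu_t(\varphi)$. At a pin this is zero by (P3). Elsewhere it is nonnegative by the choice of $\Lambda$.
- *Both endpoints in anchor layers.* The value $h(\Phi)$ does not depend on $x$ or $\beta$. On an $\alpha$-step, the last term of $\Phi$ contributes $\Lambda'(1+t\kappa_\alpha)\ge2\Lambda'/3$. Choose $\Lambda'$ so that this exceeds every change in the coefficient of the first term.
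- *Both endpoints in corner layers.* Here $\Delta\Phi=0$.

By (1), every edge of $f_0^w$ has length at most $1+o(\delta)$.

**Removing the error.** Suppose $\|u\|=1$, $\|z\|\le\frac12$ and $\|u+z\|\le1+\eta/2$, where $0\le\eta\le1$. Then
$$\|(1-\eta)u+z\|\le(1-\eta)\|u+z\|+\eta\|z\|\le1. \tag{4}$$
We make two corrections, using the same ones for every input in the family.

1. On an anchor layer, $f_0^w$ is affine in $x$ and independent of $w$. Its $D$ increments have length $1+o(\delta)$ by (1). Rescale them to unit length, keeping the constant term. On all other layers, subtract $\eta_1|x|u_h$. By (4), some $\eta_1=o(\delta)$ makes every edge within a layer have length at most 1, for all feasible $w$.
2. The first correction moved every value by $o(\delta)$. For feasible $w$, edges between layers therefore still have length at most $1+o(\delta)$. Subtract $\eta_2F(q)$ everywhere. By (4), some $\eta_2=o(\delta)$ reduces these lengths to at most 1. Edges within layers are unaffected.

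Let $f^w=f_0^w+o(\delta)$ be the result. It satisfies the first two conditions of Definition 3.2. Moreover, for every input, it is taut on every axis-parallel line within an anchor layer.

**Far inputs give far functions.** Let $w$ be $\epsilon$-far. Suppose that, for a sequence $\delta\to0$, there are Lipschitz functions $\tilde f$ that differ from $f^w$ on fewer than $\epsilon m^D$ points. By passing to a subsequence, assume that the set of changed points is always the same.

We claim that no central point of an anchor layer is changed. If one were, Fact 2.1 would show that all points on one side of it in direction 1 are changed. There are at least $m$ such points, and their other coordinates are still central. Repeating the argument in directions $2,\dots,D$ gives $m^D$ changed points, which is too many.

On central points of main layers, define $\tilde\varphi$ by
$$\tilde f=|x|u_h+F+\delta(L+\tilde\varphi).$$
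Regard $(\tilde G,\tilde H)=(g(\tilde\varphi),h(\tilde\varphi))$ as a labeling. By the first part of (1), an edge of $\tilde f$ with increment $u_\lambda+z$ satisfies $\lambda(z)\ge0$, however large $z$ is. Edges with both endpoints in main layers therefore give (P1), (P2) and (P4).

At a pin $(\alpha,t)$, the edges to the two unchanged anchor points with $s_t=\pm1$ give $\pm\nu_t(\tilde\varphi)\le o(1)$. Thus (P3) holds up to $o(1)$. At unchanged points, we also have $(\tilde G,\tilde H)=(G^w,H^w)+o(1)$.

Consider the finite linear system consisting of (P1)–(P4) and agreement with $(G^w,H^w)$ at the unchanged points. It does not depend on $\delta$, and it can be satisfied with arbitrarily small additive error. By Farkas' lemma, it has an exact solution. This contradicts Claim 3.5.

Hence the third condition of Definition 3.2 holds for $w$ once $\delta$ is sufficiently small. The family is finite, so a single $\delta$ works for all its members. □

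### 3.3 Simulation by $\ell_1$ ranges

*Proof of Lemma 3.3.* Let $J=\mathcal A\times\{\pm1\}$. For $j=(a,s)$, put $y_j=sw_a$ and $S_j=S_a$. The inequalities of the system, together with the equations $y_{(a,1)}+y_{(a,-1)}=0$, can be written as
$$\sigma_r\sum_{j\in T_r}y_j\ge0\qquad(r=1,\dots,R), \tag{5}$$
where $T_r\subseteq J$ and $\sigma_r=\pm1$.

**The construction.** Name the basis vectors of $\mathbb R^k$ as $e_0,e_*,e_1,\dots,e_D$ and $(e_j)_{j\in J}$. Let $\Lambda$ be twice the largest absolute value of an entry in the family. Put
$$L_j(x)=\Lambda\sum_{i\in S_j}x_i,\qquad \varphi_j(x)=y_j(c(x))+L_j(x).$$
Each $\varphi_j$ is nondecreasing in every coordinate.

Write $\sum_{j\in T_r}L_j(x)=\sum_ib_{r,i}x_i$. Let $v_r$ be the unit vector with entries $\sigma_r/k$ on the coordinates in $T_r\cup[D]$ and $-\sigma_r/k$ on the others. Define
$$p(x)=|x|e_0+\delta\sum_{j\in J}\varphi_j(x)(e_j-e_0),\qquad p_r(x)=|x|e_0+v_r+\delta\sum_{i\in[D]}b_{r,i}x_i(e_i-e_0).$$
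On $Q=[2R]\times\{0,1\}$, set
$$f^w(x,2r,0)=f^w(x,2r-1,1)=p(x),\qquad f^w(x,2r-1,0)=p(x)+e_*,\qquad f^w(x,2r,1)=p_r(x).$$

For small $\delta$, all coordinates of $f^w$ are nondecreasing within each layer, and their sum grows by 1 at every step. So edges within layers have length 1.

An edge between layers either has increment $\pm e_*$ or joins $p(x)$ to some $p_r(x)$. Taking the inner product with the sign vector of $v_r$ gives
$$\|p_r(x)-p(x)\|_1\ge1-2\delta\sigma_r\sum_{j\in T_r}\big(\varphi_j(x)-L_j(x)\big). \tag{6}$$
This inequality holds with arbitrary real numbers in place of the $\varphi_j(x)$. For our inputs and small $\delta$, it is an equality, because $p_r(x)-p(x)$ has the same signs as $v_r$. Thus feasible inputs give Lipschitz functions.

**Far inputs give far functions.** Let $\tilde f$ be Lipschitz and differ from $f^w$ on fewer than $\epsilon m^D/(2D)$ points. Call a value $v$ *bad for $i$* if at least $m^{D-1}$ changed points have $x_i=v$. Fewer than $\epsilon m/(2D)$ values are bad for each $i$. Call a central point *good* if none of its coordinates is bad.

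Fix a good $x$, a layer and a direction $i$. The layer contains unchanged points $x'\le x\le x''$ with $x'_i=x_i=x''_i$, since there are at least $m^{D-1}$ candidates for each. Their images are at distance $|x''|-|x'|$.

It follows that $\tilde f(x)$ lies coordinatewise between these images, at distance exactly $|x|-|x'|$ from the first. So $\tilde f(x)$ has the same coordinate sum as $f^w(x)$. It also agrees with $f^w(x)$ in every coordinate that depends only on $x_i$ in this layer.

Applying this for all $i$ gives $\tilde f(x,2r,1)=p_r(x)$. In the layers $(\alpha,0)$, it shows that the coordinates $e_*,e_1,\dots,e_D$ are preserved. The coordinate $e_*$ changes by 1 between consecutive such layers, so all other coordinates stay the same. Hence
$$\tilde f(x,2r,0)=|x|e_0+\delta\sum_j\tilde\varphi_j(x)(e_j-e_0),$$
where $\tilde\varphi_j$ does not depend on $r$. By (6), the numbers $\tilde y_j=\tilde\varphi_j-L_j$ satisfy (5).

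Between comparable good points of a layer, the coordinate sum of $\tilde f$ grows by exactly their distance. Every coordinate is therefore nondecreasing. For $i\notin S_a$, both $\tilde y_{(a,1)}$ and its negative $\tilde y_{(a,-1)}$ are then nondecreasing in $x_i$. So on good points, $\tilde w_a=\tilde y_{(a,1)}$ depends only on the coordinates in $S_a$.

Extend $\tilde w$ to all central points by replacing each bad coordinate value with a fixed central value that is not bad for that coordinate. The result is a feasible input. It can differ from $w$ only at points that are not good or where $\tilde f(x,2,0)\ne f^w(x,2,0)$. There are fewer than $\epsilon m^D/2+\epsilon m^D/(2D)\le\epsilon m^D$ such points, so $w$ is not $\epsilon$-far. □

### 3.4 Lower bound on the tester for three-dimensional grids

*Proof of Theorem 1.3.* By Fact 2.2, it suffices to work on $[n]^2\times\{0,1\}$. For $d>3$, let the function ignore the additional coordinates.

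Put $m=\lfloor n/3\rfloor$ and take labels $a_1,\dots,a_m,b_1,\dots,b_m\in[2m]$. For small $\delta>0$, let $\eta=(2m\delta)^2$ and $\omega(l)=(\cos\delta l,\sin\delta l)/(2\cos(\delta/4))$. Define
$$f(x,y,0)=\big(x+(1-\eta)y,\ \omega(b_{c(y)})\big),\qquad f(x,y,1)=\big((1-\eta)x+y,\ -\omega(a_{c(x)})\big).$$

The function is taut along $x$ in layer 0 and along $y$ in layer 1. Other edges within a layer have squared length at most $(1-\eta)^2+\eta\le1$. The edge between the layers at $(x,y)$ has squared length
$$\eta^2(x-y)^2+\frac{\cos^2\big(\delta(a_{c(x)}-b_{c(y)})/2\big)}{\cos^2(\delta/4)}.$$
This exceeds 1 if the two labels are equal. Otherwise it is at most $1-3\delta^2/16+O(\delta^4)$, which is less than 1 when $\delta$ is small enough in terms of $n$.

In the first distribution, the $2m$ labels are uniformly random subject to being distinct. Then $f$ is Lipschitz.

In the second distribution, $a$ is a uniform injection and $b$ is a uniform reordering of $a$. There are then $m$ violated edges at central points, with distinct $x$ and distinct $y$. A Lipschitz function must change an endpoint of each. By Fact 2.1, it must also change at least $m$ points on the taut line through that endpoint. These lines are disjoint, so $f$ is $\Omega(1)$-far from Lipschitz.

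An algorithm making $q$ queries sees at most $2q$ labels. In the second distribution, until a repetition occurs, each newly read label repeats an earlier one with probability at most $2q/(m-2q)$. Otherwise it is uniform among the unseen values, as in the first distribution. The distinguishing advantage is thus at most $4q^2/(m-2q)$, which forces $q=\Omega(\sqrt n)$. □

## 4 Local Reconstruction

In this section we prove Theorem 1.4.

### 4.1 A filter for every range

The construction adapts the repairable blocks of Ben-Eliezer [4] to reconstruction.

*Proof of part 2.* Subdivide $[n]^d$ recursively. In each box, cut every side with at least three points at a middle point. The child boxes share the cutting hyperplanes. Call an assignment to part of a box *extendable* if it extends to a Lipschitz function on that box.

On the boundary of $[n]^d$, use the values of $f$ if they are extendable, and use a constant otherwise. Now suppose that a box has an extendable boundary assignment. Read $f$ on the unassigned points of its cutting hyperplanes. Keep these values if, together with the boundary assignment, they are extendable. Otherwise take the values of a fixed extension of the boundary assignment. In both cases every child receives an extendable boundary.

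Children overlap only on their boundaries, so this defines a single function. Every edge lies in a final box, all of whose points are boundary points. Hence the output is Lipschitz. If $f$ is Lipschitz, no value is replaced.

To answer a query, follow one chain of boxes containing it. Side lengths decrease geometrically, so for $d\ge2$ the filter makes $O(n^{d-1})$ lookups. Their positions depend only on the query. □

### 4.2 Lower bounds on local filters

*Proof of part 1.* Given a filter with $\ell$ lookups, choose one seed and compare the filter's output with $f$ at $\lceil2/\epsilon\rceil$ uniform points. Accept if all values agree. A Lipschitz function is accepted with probability at least $2/3$. An $\epsilon$-far function differs from the output on at least an $\epsilon$ fraction of the points, so it is rejected with probability at least $2/3$. This is an $\epsilon$-tester with $O((\ell+1)/\epsilon)$ queries. □

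*Proof of part 3.* Let $\eta=1/n^2$ and $f_0(x,y)=(1-\eta)(x,y)$. For $a,b\in[n]$, define two modifications of $f_0$:

- $f^b$ takes the values $(x,(1-\eta)b)$ on row $y=b$;
- $f_a$ takes the values $((1-\eta)a,y)$ on column $x=a$.

Both functions are Lipschitz. The modified line is taut, and edges leaving it have squared length at most $\eta^2n^2+(1-\eta)^2\le1$.

Suppose a filter makes $\ell<n/12$ lookups. Choose $a$, $b$ and the seed independently, with $a,b$ uniform. Run the filter on $f^b$ at $(1,b)$ and $(n,b)$. Run it on $f_a$ at $(a,1)$ and $(a,n)$. With probability at least $1/3$, all four answers equal the input values.

The first two runs are independent of $a$, so they look up a point of column $a$ with probability at most $2\ell/n$. Likewise, the last two look up a point of row $b$ with probability at most $2\ell/n$. Since $4\ell/n<1/3$, some choice of $a$, $b$ and the seed leaves all four values unchanged and avoids both events.

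Let $f$ agree with $f^b$ outside column $a$ and with $f_a$ outside row $b$. These requirements are compatible. On $f$, with the same seed, the filter returns the same four answers. By Fact 2.1, its output at $(a,b)$ must equal both $(a,(1-\eta)b)$ and $((1-\eta)a,b)$, a contradiction. □
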